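\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\dist}{d_{\mathrm H}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\code}{\mathfrak{C}}

\title{Optimal Success Probabilities for Retrieving Substrings from High-Rate Quantum Random Access Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $t$-out-of-$n$ quantum random access code stores $n$ bits in $m$ qubits, and its decoder must return all $t$ bits of a randomly chosen substring. Tan and Jafar recently found the optimal average success probability for $t=1$ and $m\in\{n-1,n-2\}$. We treat every $1\le t\le n$. For $m=n-1$ the optimum is exactly $\frac12+\frac12\sqrt{1-t/n}$. This exceeds the classical optimum by $1/8$ at $t=3n/4$, whereas the advantage at $t=1$ is of order $1/n$. For $m=n-2$ the square of the same expression is an upper bound, and it is attained up to an additive $O(n^{-1/2})$. For $m=n-1$ and worst-case inputs, without shared randomness, we also determine the whole region of success probabilities that one encoding can offer on the $2^n$ substrings. The main tool is a Johnson-type bound for quantum memories: a function of a uniform $N$-valued input, drawn from a family with pairwise collision probability at most $\beta$, can be guessed from a system of dimension $\delta N<N$ with probability at most $\delta+(1-\delta)\sqrt\beta$.
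\end{abstract}

\section{Introduction}
\label{sec:introduction}

A memory that is too small to hold a string may still answer most questions about it. Quantum random access codes (QRACs)~\cite{ANTV} make this precise when the question is the value of one bit. Ben-Aroya, Regev and de Wolf~\cite{BRW} studied the version in which the decoder receives a random set $T$ of $t$ positions and has to get the entire substring $x_T$ right. This version is closely tied to direct product theorems for one-way communication~\cite{BRW} and to min-entropy sampling against bounded quantum storage~\cite{KR,Wull,DFW}.

We write $P^Q_{n,m,t}$ for the optimal average success probability when $n$ bits are stored in $m$ qubits, and $P^C_{n,m,t}$ when they are stored in $m$ bits. Throughout, $0<m<n$ and $1\le t\le n$.

\subsection{Prior work and problem status}

At $t=n$, Nayak's bound~\cite{Nayak} gives $P^Q_{n,m,n}=2^{m-n}$. At $t=1$, Tan and Jafar~\cite{TJ} proved
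\begin{equation}
P^Q_{n,m,1}=\frac12+\frac12\sqrt{\frac mn},\qquad m\in\{n-1,n-2\},
\label{eq:TJ}
\end{equation}
by giving a converse that matches constructions of Suzuki~\cite{Suzuki} (see also Kondo et al.~\cite{Kondo}) and Akibue et al.~\cite{Akibue}. Suzuki~\cite{Rigid} then showed that the optimal $(n,n-1)$ code is unique. The formula \eqref{eq:TJ} is not valid for all $m$, since classical Hamming codes exceed it at $m=n-4$~\cite{Liu}.

For intermediate $t$, the known converses address exponential decay at a fixed rate $m/n<1$. The bound of~\cite{BRW} applies up to a rate of about $0.72$, and those of Wullschleger~\cite{Wull} and Dupuis, Fawzi and Wehner~\cite{DFW} apply at every fixed rate below one. They do not determine the optimum when $n-m$ is constant. To our knowledge, $P^Q_{n,n-1,t}$ has not been determined for any $1<t<n$.

The converse of~\cite{TJ} follows Lin and de Wolf~\cite{LdW} in comparing each decoder with a marginal of the full-string pretty good measurement (PGM)~\cite{HW}. The comparison, due to Renes~\cite{Renes}, is sharp there because the answer is a single bit. For substrings, the same argument with the Barnum--Knill inequality~\cite{BK} gives $P^Q_{n,n-1,t}\le\sqrt{1-t/(2n)}$. At $t=n$ this is $1/\sqrt2$, while the true value is $1/2$. A different comparison is therefore needed.

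\subsection{Main results and proof idea}

Our main result is that, for all $n$ and $t$,
\begin{align}
P^Q_{n,n-1,t}&=\frac12+\frac12\sqrt{1-\frac tn},
\label{eq:intro-one}\\
P^Q_{n,n-2,t}&=\left(\frac12+\frac12\sqrt{1-\frac tn}\right)^2-\varepsilon_{n,t},
\qquad 0\le\varepsilon_{n,t}\le\frac{3}{2\sqrt n}.
\label{eq:intro-two}
\end{align}
Formula \eqref{eq:intro-one} has the Tan--Jafar value at one end and Nayak's value at the other. The classical optimum is $P^C_{n,n-1,t}=1-t/(2n)$. Thus three quarters of the string can be retrieved with probability $3/4$ from $n-1$ qubits, but only with probability $5/8$ from $n-1$ bits.

We also solve the worst-case problem for all substrings at once. Without shared randomness, an encoding into $n-1$ qubits can return $x_T$ with probability at least $\pi_T$, for every $x$ and every $T\subseteq[n]$, if and only if there is a probability vector $p$ on $[n]=\{1,\dots,n\}$ with
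\begin{equation}
\pi_T\le\frac12+\frac12\sqrt{1-p(T)}\quad\text{for all }T,
\qquad p(T):=\sum_{i\in T}p_i .
\label{eq:region}
\end{equation}

Finally, we show where this behavior ends. Let $k=n-m$ and suppose $2^k\le n+1$. Then the quantum advantage is at most $\min\{1/8,\,2^{1-k/2}\}$ for every $t$. Moreover, the $k$th power of \eqref{eq:intro-one} fails to be an upper bound whenever $k\ge4$ and $t\le n/2$.

The idea of the converse is to apply the dimension constraint to the decoder as well as to the encoder. We represent the encoder by a matrix of PGM amplitudes, and each decoding measurement by a second positive semidefinite (PSD) matrix whose entries vanish on pairs of inputs that require different answers. The success probability is at most the inner product of the two matrices, and \emph{both} satisfy a Nayak-type bound on their diagonals. For this to lose nothing, the PGM is weighted by the code's own success probability on each input. The parity inequality of~\cite{TJ}, applied to both matrices, then gives the upper bound in \eqref{eq:intro-two}. For achievability we construct substring decoders for a weighted form of Suzuki's encoding.

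\section{Substring QRACs and the Weighted PGM}
\label{sec:model}

\subsection{Codes for a family of queries}

It is convenient to allow arbitrary queries. Let $\mathcal X$ be a set of $N$ inputs, and let $F$ be a random function on $\mathcal X$, drawn from a finite family. A code $\code$ of dimension $d$ consists of states $\{\rho_x\}_{x\in\mathcal X}$ on $\mathbb C^d$ and, for each query $f$, a positive operator-valued measure (POVM) $\{M_{a|f}\}_a$. We assume $d<N$ and put $\delta:=d/N$. Define
\begin{equation}
s_f(x):=\Tr(\rho_xM_{f(x)|f}),\qquad
s(x):=\E\,s_F(x),\qquad
P^{\code}:=\frac1N\sum_xs(x),
\end{equation}
where $\E$ averages over the query. The collision probability of two inputs is
\begin{equation}
\beta(x,y):=\Prb[F(x)=F(y)].
\end{equation}
Replacing $\rho_x$ by a top eigenvector of $\E\,M_{F(x)|F}$ does not decrease $s(x)$. In bounding $P^{\code}$ we may therefore assume pure states $\rho_x=\ket{\psi_x}\bra{\psi_x}$.

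The quantity $P^Q_{n,m,t}$ is the maximum of $P^{\code}$ when $\mathcal X=\bits^n$, $d=2^m$, and $F(x)=x_T$ for a uniformly random $t$-element set $T\subseteq[n]$. Restricting to diagonal states gives $P^C_{n,m,t}$. In this setting we write
\begin{equation}
b:=\sqrt{1-t/n}.
\end{equation}
The set $T$ avoids one given position with probability $b^2$, and two given positions with probability $\frac{(n-t)(n-t-1)}{n(n-1)}\le b^4$. In terms of the Hamming distance $\dist$, this says
\begin{equation}
\beta(x,y)\le b^2\quad\text{if }x\ne y,
\qquad
\beta(x,y)\le b^4\quad\text{if }\dist(x,y)\ge2.
\label{eq:collision}
\end{equation}

\subsection{The weighted PGM}

Let $\Psi:=\sum_x\ket{\psi_x}\bra{x}$ be the matrix whose columns are the code states. Compressing the POVMs to the span of these states changes no success probability. We therefore work on that span, which has dimension at most $d$. For weights $w_x>0$, put
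\begin{equation}
D:=\sum_xw_x\ket x\bra x,\qquad
W:=\Psi D\Psi^\dagger,\qquad
K:=\Psi^\dagger W^{-1/2}\Psi .
\label{eq:DWK}
\end{equation}
Then $W$ is invertible, $\Tr W=\sum_xw_x$, and $K\succeq0$. The weighted PGM~\cite{Belavkin,Mochon} has elements $Q_y:=w_yW^{-1/2}\ket{\psi_y}\bra{\psi_y}W^{-1/2}$. On input $x$ it returns $y$ with probability $w_y|K_{xy}|^2$. Hence
\begin{equation}
\sum_yw_y|K_{xy}|^2=1\quad\text{for all }x,
\qquad
\sum_xw_xK_{xx}^2\le\sum_x\Tr Q_x\le d.
\label{eq:pgm}
\end{equation}
The second inequality is Nayak's bound for this measurement.

We use the Hilbert--Schmidt inner product $\langle G,H\rangle=\Tr(G^\dagger H)$ and its norm $\|\cdot\|_2$. When a query $f$ is fixed, we write $M_a$ for $M_{a|f}$ and set $E_a:=\sum_{x:f(x)=a}\ket x\bra x$.

\section{Main Results}
\label{sec:results}

The proofs rest on four lemmas. The first turns an arbitrary code into PSD matrices indexed by its inputs.

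\begin{lemma}
\label{lem:matrices}
For every pure-state code $\code$ of dimension $d$ there are $N\times N$ PSD matrices $A$ and $B_f$, one for each query $f$, such that, with $\bar B:=\E B_F$,
\begin{enumerate}
\item[(i)] $(B_f)_{xy}=0$ whenever $f(x)\ne f(y)$;
\item[(ii)] $\|A\|_2^2\le N$ and $\E\|B_F\|_2^2\le N$;
\item[(iii)] $\sum_xA_{xx}^2\le d$ and $\sum_x\bar B_{xx}^2\le d$;
\item[(iv)] $NP^{\code}\le\Tr(A\bar B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Inputs with $s(x)=0$ can be deleted and restored afterwards as zero rows and columns. So assume $s(x)>0$ for all $x$, and take $w_x=s(x)$ in \eqref{eq:DWK}. For each query $f$ and answer $a$, take the polar decomposition
\begin{equation}
M_a\Psi E_a=U_aC_a,\qquad C_a:=(E_a\Psi^\dagger M_a^2\Psi E_a)^{1/2}.
\label{eq:polar}
\end{equation}
Here $U_a$ is a partial isometry with $U_a^\dagger U_aC_a=C_a$, and $C_a=E_aC_aE_a$. Define
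\begin{equation}
C^f:=\sum_aC_a,\qquad
A:=D^{1/4}KD^{1/4},\qquad
B_f:=D^{-1/4}C^fD^{-1/4}.
\end{equation}
These matrices are PSD and satisfy (i).

For (ii), use $\sqrt{w_xw_y}\le(w_x+w_y)/2$, the symmetry of $|K_{xy}|$, and \eqref{eq:pgm}:
\begin{equation}
\|A\|_2^2=\sum_{x,y}\sqrt{w_xw_y}\,|K_{xy}|^2\le\sum_{x,y}w_y|K_{xy}|^2=N.
\end{equation}
Next, $\sum_y|C^f_{xy}|^2=\bra{\psi_x}M_{f(x)}^2\ket{\psi_x}\le s_f(x)$. The same symmetrization gives
\begin{equation}
\|B_f\|_2^2=\sum_{x,y}\frac{|C^f_{xy}|^2}{\sqrt{s(x)s(y)}}
\le\sum_{x,y}\frac{|C^f_{xy}|^2}{s(x)}
\le\sum_x\frac{s_f(x)}{s(x)},
\end{equation}
and the last expression has expectation $N$.

The first claim in (iii) follows from \eqref{eq:pgm}, since $A_{xx}^2=w_xK_{xx}^2$. For the second, let $a=f(x)$ and $\ell_f(x):=\bra xU_a^\dagger M_aU_a\ket x$. Then
\begin{equation}
\sum_x\ell_f(x)\le\sum_a\Tr(M_aU_aU_a^\dagger)\le\sum_a\Tr M_a\le d.
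\label{eq:ell}
\end{equation}
By \eqref{eq:polar} and the Cauchy--Schwarz inequality,
\begin{equation}
C^f_{xx}=\bra xU_a^\dagger M_a\ket{\psi_x}\le\sqrt{\ell_f(x)\,s_f(x)}.
\end{equation}
Applying Cauchy--Schwarz again, now over the query, yields
\begin{equation}
\bar B_{xx}^2=\frac{(\E\,C^F_{xx})^2}{s(x)}\le\E\,\ell_F(x).
\end{equation}
Summing over $x$ and using \eqref{eq:ell} proves (iii).

For (iv), put $\Sigma_f:=\sum_xs_f(x)=\sum_a\Tr(\Psi^\dagger M_a\Psi E_a)$. We use the inequality $|\langle G,H\rangle|\le\frac12\|G\|_2^2+\frac12\|H\|_2^2$ twice. First, by \eqref{eq:polar},
\begin{align}
\Sigma_f&=\sum_a\bigl\langle W^{-1/4}\Psi C_a^{1/2},\,W^{1/4}U_aC_a^{1/2}\bigr\rangle\notag\\
&\le\frac12\Tr(KC^f)+\frac12\sum_a\Tr(U_a^\dagger W^{1/2}U_aC_a).
\label{eq:first}
\end{align}
Second, by \eqref{eq:polar} once more,
\begin{align}
\sum_a\Tr(U_a^\dagger W^{1/2}U_aC_a)
&=\sum_a\bigl\langle M_a^{1/2}W^{1/2}U_a,\,M_a^{1/2}\Psi E_a\bigr\rangle\notag\\
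&\le\frac12\Tr W+\frac12\Sigma_f.
\label{eq:second}
\end{align}
Step \eqref{eq:second} uses $U_aU_a^\dagger\preceq I$ and $\sum_aM_a=I$. Since $\Tr(KC^f)=\Tr(AB_f)$, combining \eqref{eq:first} and \eqref{eq:second} gives
\begin{equation}
3\Sigma_f\le2\Tr(AB_f)+\Tr W.
\end{equation}
Our choice of weights makes $\Tr W=\E\,\Sigma_F=NP^{\code}$, so averaging over the query proves (iv).
\end{proof}

The second lemma is used for worst-case inputs. It replaces the uniform prior by one that depends only on the encoding, and in return bounds every query separately. The prior is one for which the PGM is an optimal measurement of the whole input; such priors appear in~\cite{Belavkin,Mochon}.

\begin{lemma}
\label{lem:prior}
Let $\{\ket{\psi_x}\}_{x\in\mathcal X}$ be unit vectors in $\mathbb C^d$. There are a probability distribution $w$ on $\mathcal X$ and a probability distribution $\mu$ on pairs of distinct inputs such that, for every function $f$ and every POVM $\{M_a\}$,
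\begin{equation}
\sum_xw_x\bra{\psi_x}M_{f(x)}\ket{\psi_x}
\le\delta+(1-\delta)\sqrt{\mu\{(x,y):f(x)=f(y)\}}.
\label{eq:prior}
\end{equation}
\end{lemma}

\begin{proof}
Consider $2\Tr W^{1/2}-\sum_x\ln w_x$ as a function of positive weights. Because $\Tr W^{1/2}\ge\sqrt{\Tr W}\ge\frac1N\sum_x\sqrt{w_x}$, this function tends to infinity when any weight tends to $0$ or $\infty$. It therefore has a minimum, and setting its derivatives to zero gives $w_xK_{xx}=1$ for all $x$. Rescale the weights so that $\sum_xw_x=1$. The matrix
\begin{equation}
S:=D^{1/2}KD^{1/2}
\end{equation}
then has a constant diagonal entry $c>0$. It satisfies $\Tr S=\Tr W^{1/2}$, its rank is at most $d$, and $\|S\|_2^2=1$ by \eqref{eq:pgm}. Hence
\begin{equation}
\theta:=Nc^2=\frac{(\Tr S)^2}{N}\le\delta<1.
\end{equation}
Define $\mu(x,y):=|S_{xy}|^2/(1-\theta)$ for $x\ne y$. These numbers sum to one.

Now fix $f$ and $\{M_a\}$, and let $\lambda\in[0,1]$ be the square root in \eqref{eq:prior}. Take polar decompositions
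\begin{equation}
W^{-1/4}\Psi D^{1/2}E_a=V_a(E_aSE_a)^{1/2},\qquad V_a=V_aE_a,
\end{equation}
and set $L_a:=W^{1/4}M_aW^{1/4}$ and $B:=\sum_aV_a^\dagger L_aV_a$. The matrix $B$ is PSD, its entry $B_{xy}$ vanishes unless $f(x)=f(y)$, and
\begin{equation}
\Tr(SB)=\sum_a\Tr(M_a\Psi DE_a\Psi^\dagger)
\end{equation}
is the left side of \eqref{eq:prior}. The $V_a$ are contractions, and the $L_a$ are PSD with sum $W^{1/2}$. Therefore
\begin{equation}
\Tr B\le\Tr W^{1/2}=Nc,\qquad
\|B\|_2^2\le\sum_a\|L_a\|_2^2\le\Bigl\|\sum_aL_a\Bigr\|_2^2=1.
\end{equation}
The diagonal entries contribute $u:=c\Tr B\le\theta$ to $\Tr(SB)$, and $\sum_xB_{xx}^2\ge(\Tr B)^2/N=u^2/\theta$. Applying Cauchy--Schwarz to the off-diagonal entries gives
\begin{equation}
\Tr(SB)\le u+\lambda\sqrt{(1-\theta)(1-u^2/\theta)}
\le u+\lambda(1-u)\le\delta+(1-\delta)\lambda .
\end{equation}
The middle step uses $\theta+u^2/\theta\ge2u$, and the last uses $u\le\delta$ and $\lambda\le1$.
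\end{proof}

The third lemma supplies the decoders. For uniform $p$, the states below are those of the optimal single-bit code~\cite{Suzuki,Kondo}, in the Clifford form used in~\cite{Rigid}. In that case $\sqrt n\,\Gamma$ is Huang's signed adjacency matrix of the hypercube~\cite{Huang}.

\begin{lemma}
\label{lem:decoder}
For every $n\ge1$ and every probability vector $p$ on $[n]$, there is an encoding of $\bits^n$ in dimension $2^{n-1}$ with the following property. For each $T\subseteq[n]$, some POVM returns $x_T$ with probability exactly $\frac12+\frac12\sqrt{1-p(T)}$ on every input $x$.
\end{lemma}

\begin{proof}
Let $\mathsf X_i,\mathsf Z_i$ be Pauli operators on $n$ qubits. The operators $\gamma_i:=\mathsf Z_1\cdots\mathsf Z_{i-1}\mathsf X_i$ are Hermitian, square to $I$, anticommute, and have zero diagonal. Put
\begin{equation}
\Gamma:=\sum_i\sqrt{p_i}\,\gamma_i,\qquad
\Pi:=\frac{I+\Gamma}2,\qquad
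\ket{\psi_x}:=\sqrt2\,\Pi\ket x .
\end{equation}
Since $\Gamma^2=I$ and $\Gamma$ has zero diagonal, $\Pi$ is a projector of rank $2^{n-1}$ and the $\ket{\psi_x}$ are unit vectors in its range.

Fix $T$, let $\lambda:=\sqrt{1-p(T)}$, and let $E_a$ project onto the strings with $x_T=a$. Since $\gamma_i$ flips only bit $i$,
\begin{equation}
E_{x_T}\Pi\ket x=\frac12\Bigl(I+\sum_{i\notin T}\sqrt{p_i}\,\gamma_i\Bigr)\ket x .
\label{eq:restrict}
\end{equation}
If $\lambda=0$, the POVM $\{\Pi E_a\Pi\}_a$ succeeds with probability $2\|E_{x_T}\Pi\ket x\|^2=1/2$, as required. Otherwise define
\begin{equation}
\Gamma_T:=\frac1\lambda\sum_{i\notin T}\sqrt{p_i}\,\gamma_i,\qquad
\Pi_T:=\frac{I+\Gamma_T}2,\qquad
c:=\frac{1+\lambda}2 .
\end{equation}
Then $\Pi_T$ is a projector that commutes with every $E_a$. Multiplying $\Gamma\Gamma_T+\Gamma_T\Gamma=2\lambda I$ by $\Pi$ on both sides gives $\Pi\Gamma_T\Pi=\lambda\Pi$, and hence $\Pi\Pi_T\Pi=c\,\Pi$. So the operators
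\begin{equation}
M_a:=c^{-1}\,\Pi\,\Pi_TE_a\,\Pi
\end{equation}
form a POVM on the range of $\Pi$. By \eqref{eq:restrict}, $\Pi_TE_{x_T}\Pi\ket x=c\,\Pi_T\ket x$. Therefore
\begin{equation*}
\bra{\psi_x}M_{x_T}\ket{\psi_x}
=\frac2c\,\bigl\|\Pi_TE_{x_T}\Pi\ket x\bigr\|^2
=2c\,\bra x\Pi_T\ket x=c. \qedhere
\end{equation*}
\end{proof}

The fourth lemma gives the classical benchmark, using the standard down-compression of set systems. For $t=1$, see~\cite{Kondo,Liu}.

\begin{lemma}
\label{lem:classical}
If $2^k\le n+1$ and $\delta=2^{-k}$, then $P^C_{n,n-k,t}=\delta+(1-\delta)b^2$.
\end{lemma}

\begin{proof}
Round the first $2^k-1$ bits to the nearest word of the Hamming code of that length, and store the other bits as they are. A fraction $\delta$ of the inputs is stored exactly and the rest have one error, so this code attains the stated value.

For the converse we may assume a deterministic encoder. The nonempty set $L$ of inputs sharing one message contributes at most
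\begin{equation}
\E\max_a|\{x\in L:x_T=a\}|
\label{eq:fiber}
\end{equation}
to $NP^{\code}$. Compress $L$ in direction $i$ by changing $x_i$ from $1$ to $0$ whenever the resulting string is not already in $L$. This preserves $|L|$. If $i\notin T$, the sets in \eqref{eq:fiber} keep their sizes. If $i\in T$, consider two labels differing only at $i$; after compression, the set with $a_i=0$ is at least as large as either set was before. Thus \eqref{eq:fiber} does not decrease.

After finitely many compressions, $L$ is downward closed. The label $a=0$ then attains the maximum, because zeroing the bits in $T$ maps every other set injectively into its set. So \eqref{eq:fiber} is at most $\sum_{x\in L}\beta(x,0)\le1+(|L|-1)b^2$. Summing over at most $\delta N$ messages completes the proof.
\end{proof}

We now derive the converses, beginning with the one for general queries.

\begin{theorem}
\label{thm:johnson}
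Suppose that $\beta(x,y)\le\beta\le1$ for all $x\ne y$. Then every code $\code$ of dimension $\delta N<N$ satisfies
\begin{equation}
P^{\code}\le\delta+(1-\delta)\sqrt\beta .
\label{eq:johnson}
\end{equation}
\end{theorem}

\begin{proof}
Take the matrices of Lemma~\ref{lem:matrices} and let $R_{xy}:=\bigl(\E|(B_F)_{xy}|^2\bigr)^{1/2}$. By (i) and Cauchy--Schwarz, $|\bar B_{xy}|\le\sqrt{\beta(x,y)}\,R_{xy}$. Hence (iv) gives
\begin{equation}
NP^{\code}\le\sum_xA_{xx}\bar B_{xx}+\sum_{x\ne y}\sqrt{\beta(x,y)}\,|A_{xy}|\,R_{xy}.
\label{eq:entrywise}
\end{equation}
Define
\begin{equation}
q_0:=\sum_x\frac{A_{xx}^2+\bar B_{xx}^2}{2N},\qquad
J_{xy}:=\frac{|A_{xy}|^2+R_{xy}^2}{2N}\quad(x\ne y).
\end{equation}
Then
\begin{equation}
q_0\le\delta,\qquad
q_0+\sum_{x\ne y}J_{xy}\le1,\qquad
P^{\code}\le q_0+\sum_{x\ne y}\sqrt{\beta(x,y)}\,J_{xy}.
\label{eq:J}
\end{equation}
The first inequality is (iii). The second follows from (ii) and $\bar B_{xx}\le R_{xx}$. The third follows from \eqref{eq:entrywise} by the inequality of arithmetic and geometric means. Consequently $P^{\code}\le q_0+(1-q_0)\sqrt\beta\le\delta+(1-\delta)\sqrt\beta$.
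\end{proof}

When $d=1$, the words $(f(x))_f$ form a classical code with pairwise agreement at most $\beta$, the decoder's answers form a received word, and \eqref{eq:johnson} is a form of the Johnson bound~\cite{Johnson}. Theorem~\ref{thm:johnson} allows the received word to consist of incompatible measurements. For substring queries, positivity of the matrices gives more.

\begin{theorem}
\label{thm:binary}
With $\delta=2^{m-n}$ and $b=\sqrt{1-t/n}$,
\begin{align}
P^Q_{n,m,t}&\le\delta+(1-\delta)b^2+\tfrac12\,b(1-b),
\label{eq:parity}\\
P^Q_{n,m,t}&\le b^2+\delta+\sqrt\delta .
\label{eq:smalldelta}
\end{align}
\end{theorem}

\begin{proof}
We keep the notation of the previous proof. For \eqref{eq:parity} we use the parity argument of~\cite[Lemma~3]{TJ}. Let $\mathsf Z=\mathsf Z_1\cdots\mathsf Z_n$. Every PSD matrix $H$ satisfies
\begin{equation}
0\le\Tr(H\mathsf ZH\mathsf Z)=\sum_{x,y}(-1)^{\dist(x,y)}|H_{xy}|^2,
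\end{equation}
so the pairs at odd distance carry at most half of $\|H\|_2^2$. Applying this to $A$ and to every $B_f$, and using (ii), we get
\begin{equation}
q_{\rm odd}:=\sum_{\dist(x,y)\text{ odd}}J_{xy}\le\frac12 .
\end{equation}
By \eqref{eq:collision} and \eqref{eq:J},
\begin{align}
P^{\code}&\le q_0+b\,q_{\rm odd}+b^2(1-q_0-q_{\rm odd})\notag\\
&=b^2+(1-b^2)q_0+b(1-b)q_{\rm odd}.
\end{align}
Substituting $q_0\le\delta$ and $q_{\rm odd}\le1/2$ proves \eqref{eq:parity}.

For \eqref{eq:smalldelta}, let $\alpha_j:=\frac1N\sum_{\dist(x,y)=j}|A_{xy}|^2$, so that $\alpha_0\le\delta$ and $\sum_j\alpha_j\le1$. The matrix with entries $(-\sqrt\delta)^{\dist(x,y)}$ is a tensor power of a $2\times2$ PSD matrix. The matrix with entries $|A_{xy}|^2$ is PSD by the Schur product theorem. Their inner product is nonnegative, so
\begin{equation}
0\le\sum_j(-\sqrt\delta)^j\alpha_j\le2\delta-\sqrt\delta\,\alpha_1 .
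\end{equation}
Thus $\alpha_1\le2\sqrt\delta$. Applying Cauchy--Schwarz to both sums in \eqref{eq:entrywise}, and using (ii), (iii) and \eqref{eq:collision}, we obtain
\begin{equation*}
P^{\code}\le\delta+\sqrt{b^2\alpha_1+b^4}\le\delta+b^2+\frac{\alpha_1}2\le\delta+b^2+\sqrt\delta. \qedhere
\end{equation*}
\end{proof}

The values announced in \eqref{eq:intro-one} and \eqref{eq:intro-two} follow.

\begin{corollary}
\label{cor:one}
For all $n\ge2$ and $1\le t\le n$,
\begin{equation}
P^Q_{n,n-1,t}=\frac12+\frac12\sqrt{1-\frac tn}.
\end{equation}
One encoding attains this value for all $t$, on every input and every query. The same value is optimal for $n$ symbols from an alphabet of any even size $q$, stored in dimension $q^n/2$.
\end{corollary}

\begin{proof}
For every alphabet, the upper bound is Theorem~\ref{thm:johnson} with $\delta=1/2$ and $\beta=1-t/n$. For bits, apply Lemma~\ref{lem:decoder} with uniform $p$. For even $q$, split each symbol into a bit and a $(q/2)$-valued remainder, encode the bits as before, and store the remainders exactly.
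\end{proof}

\begin{corollary}
\label{cor:two}
For all $n\ge3$ and $1\le t<n$,
\begin{equation}
0\le\left(\frac12+\frac12\sqrt{1-\frac tn}\right)^2-P^Q_{n,n-2,t}
\le\frac{3t}{2(n-1)\sqrt{n(n-t)}}\le\frac3{2\sqrt n}.
\label{eq:two}
\end{equation}
For $t=n$ the difference is zero.
\end{corollary}

\begin{proof}
At $\delta=1/4$, the right side of \eqref{eq:parity} equals $(1+b)^2/4$. This gives the first inequality.

For the second, split $[n]$ into blocks of sizes $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor$, and encode each block by Lemma~\ref{lem:decoder} with uniform weights. Let $v_j$ be the fraction of block $j$ that lies outside $T$. The resulting code has
\begin{equation}
P^{\code}=\tfrac14\,\E\bigl[(1+\sqrt{v_1})(1+\sqrt{v_2})\bigr],
\end{equation}
which equals $1/4$ if $t=n$. Suppose $t<n$. The variable $n_jv_j$ is hypergeometric, with
\begin{equation}
\E v_j=b^2,\qquad
\operatorname{Var}v_j=\frac{b^2(1-b^2)}{n-1}\cdot\frac{n-n_j}{n_j}\le b^2\eta,
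\qquad \eta:=\frac{2t}{n(n-1)}.
\end{equation}
Since $|\sqrt{v_j}-b|\le|v_j-b^2|/b$, we have $\E(\sqrt{v_j}-b)^2\le\eta$. It follows that
\begin{align}
\E\sqrt{v_j}&=b-\frac{\E(\sqrt{v_j}-b)^2}{2b}\ge b-\frac{\eta}{2b},\\
\E\sqrt{v_1v_2}&=b^2-\tfrac12\E(\sqrt{v_1}-\sqrt{v_2})^2\ge b^2-2\eta .
\end{align}
Hence $P^{\code}\ge(1+b)^2/4-3\eta/(4b)$, which is the second inequality in \eqref{eq:two}. The third follows from $t\le n-1$.
\end{proof}

The next corollary describes what happens when more qubits are removed.

\begin{corollary}
\label{cor:gap}
Suppose that $2^k\le n+1$. Then, for every $t$,
\begin{equation}
P^Q_{n,n-k,t}-P^C_{n,n-k,t}\le\min\{1/8,\;2^{1-k/2}\},
\label{eq:gap}
\end{equation}
with equality when $k=1$ and $t=3n/4$. If $k\ge4$ and $t\le n/2$, then
\begin{equation}
P^Q_{n,n-k,t}\ge P^C_{n,n-k,t}>\left(\frac12+\frac12\sqrt{1-\frac tn}\right)^k .
\label{eq:fails}
\end{equation}
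\end{corollary}

\begin{proof}
By Lemma~\ref{lem:classical} and Theorem~\ref{thm:binary}, the difference in \eqref{eq:gap} is at most $b(1-b)/2\le1/8$, and also at most $\delta+\sqrt\delta\le2\sqrt\delta$. For $k=1$ it equals $b(1-b)/2$ by Corollary~\ref{cor:one}.

Inequality \eqref{eq:fails} says that $g_k:=1+(2^k-1)b^2$ exceeds $(1+b)^k$. For $1/2\le b^2<1$ we have
\begin{align}
g_4-(1+b)^4&=b(1-b)(b^2+5b-4)>0,\\
g_{k+1}-(1+b)g_k&=b(1-b)\bigl((2^k-1)b-1\bigr)>0\qquad(k\ge4),
\end{align}
and the claim follows by induction on $k$.
\end{proof}

Our last result shows that, for worst-case inputs, the codes of Lemma~\ref{lem:decoder} realize every possible tradeoff among substrings.

\begin{theorem}
\label{thm:region}
For real numbers $(\pi_T)_{T\subseteq[n]}$, the following are equivalent.
\begin{enumerate}
\item[(a)] There are $(n-1)$-qubit states $\rho_x$ and POVMs $\{M_{a|T}\}_a$ with $\Tr(\rho_xM_{x_T|T})\ge\pi_T$ for all $x\in\bits^n$ and all $T\subseteq[n]$.
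\item[(b)] There is a probability vector $p$ on $[n]$ with $\pi_T\le\frac12+\frac12\sqrt{1-p(T)}$ for all $T\subseteq[n]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:decoder} shows that (b) implies (a). Suppose that (a) holds and (b) fails. The set of vectors satisfying (b) is closed and downward closed, and it is convex because the square root is concave. A separating hyperplane therefore gives a probability distribution $\nu$ on subsets of $[n]$ such that
\begin{equation}
\sum_T\nu_T\pi_T>\sum_T\nu_T\left(\frac12+\frac12\sqrt{1-p(T)}\right)
\quad\text{for every }p.
\label{eq:separate}
\end{equation}
Let $\ket{\psi_x}$ be a top eigenvector of $\sum_T\nu_TM_{x_T|T}$. By (a),
\begin{equation}
\sum_T\nu_T\pi_T\le\sum_T\nu_T\bra{\psi_x}M_{x_T|T}\ket{\psi_x}
\quad\text{for every }x.
\label{eq:everyx}
\end{equation}
Apply Lemma~\ref{lem:prior} to these vectors, with $\delta=1/2$. Let $p_i$ be the probability under $\mu$ that $i$ is the first position at which $x$ and $y$ differ. If $x_T=y_T$, that position lies outside $T$, so $\mu\{(x,y):x_T=y_T\}\le1-p(T)$. Averaging \eqref{eq:everyx} with the weights $w_x$ and applying \eqref{eq:prior} to each $T$ now contradicts \eqref{eq:separate}.
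\end{proof}

\section{Discussion}
\label{sec:discussion}

The encoding into $n-1$ qubits that is optimal for one bit is optimal for substrings of every length, and two copies of it are asymptotically optimal with $n-2$ qubits. Both facts come from imposing the dimension constraint on the decoder as well as the encoder. The resulting quantum advantage is a constant when a constant fraction of the string, bounded away from $0$ and $1$, is requested. In the range $2^k\le n+1$ it decays exponentially with the number $k$ of qubits removed.

Three questions remain. First, Corollary~\ref{cor:two} does not give the exact value at finite $n$; at $t=1$ its upper bound exceeds \eqref{eq:TJ} by a term of order $n^{-2}$. Second, the $k$th power of \eqref{eq:intro-one} is an upper bound for $k\le2$ and is not one in general for $k\ge4$, which leaves $k=3$ open. Third, we do not know whether the region \eqref{eq:region} stays the same when success is averaged over a uniform input.

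\end{document}
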